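# On the Tightness of the 9/10 Bound for Almost Truthful Maximin Share Approximation with Few Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide indivisible goods, without payments, among $n$ strategic agents with additive valuations, so that every realized allocation gives each agent a fraction of her maximin share (MMS). Babaioff and Frosh [BF26] proved that for $n\ge3$ no truthful-in-expectation (TIE) mechanism exceeds $\frac9{10}$-MMS, already with $n+5$ goods. Their bound survives multiplicative incentive slack $o(\frac1n)$. Can this robust impossibility be strengthened, to a smaller constant on $n+5$ goods or to fewer goods?

We show that neither is possible. For all large $n$, we give a mechanism with slack $O(n^{-7/6})$ that guarantees $\frac9{10}$-MMS ex post on $n+5$ goods, with private values and private rankings. With slack $o(\frac1n)$ we also obtain exact MMS on $n+4$ goods, the optimal factor $\frac9{10}$ on $n+6$ goods, and $\frac56$-MMS on $n+k$ goods for every fixed $k$. These mechanisms are not shown to be exactly TIE. For exact TIE, we prove that unilateral deviations from one homogeneous profile cannot establish an upper bound below $\frac56$ with any number of goods, or below $\frac9{10}$ with three agents.

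## 1 Introduction

We consider $n$ equally entitled agents who share indivisible goods and have private additive valuations. A mechanism should return a fair allocation in every outcome of its randomization, and should give the agents no reason to lie. We ask how much fairness the second requirement costs.

**The benchmark.** An agent's *maximin share* [Bud11] is the highest value that all bundles of an $n$-partition of the goods can have for her simultaneously. An allocation is $\alpha$-MMS if each agent receives at least $\alpha$ times her share. With known valuations, exact MMS allocations exist for up to $n+5$ goods [FST21]. They also exist for $n+k$ goods once $n$ is large in terms of $k$ [Hum23]. Any loss on these domains therefore comes from incentives.

**The cost of incentives.** A randomized mechanism is *truthful in expectation* (TIE) if no misreport raises an agent's expected value, whatever the others report. It has *slack* $\delta$ if the truth always earns at least a $1-\delta$ fraction of the expected value of any misreport. Babaioff and Frosh [BF26] showed that on $n+5$ goods, every fixed factor above $\frac9{10}$ requires slack $\Omega(\frac1n)$. The scale $\frac1n$ is the relevant one: for fixed $k$, a simple mechanism with slack $O(\frac1n)$ already achieves exact MMS on $n+k$ goods (Section 5).

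**The remaining gap.** The constant $\frac9{10}$ comes from one instance with eight core goods, and the known mechanisms are far from it. A serial mechanism guarantees $\frac13$ on $n+5$ goods [ABM16], and Ma, Tao, and Wang [MTW26] guarantee $\frac16$ under TIE for any number of goods. This suggests the following question.

> *Is $\frac9{10}$ an accident of one construction, or is it the point at which incentive slack of order $\frac1n$ becomes necessary?*

On the domain where the bound was proved, we show that it is exactly that point.

### 1.1 Our Results

Our mechanisms accept arbitrary nonnegative additive reports and may discard goods. In the first two results, $k$ is fixed and $n$ is sufficiently large.

**Both parameters of the robust impossibility are optimal.** With slack $o(\frac1n)$, the best ex-post MMS factor on $n+5$ goods is exactly $\frac9{10}$. The same holds on $n+6$ goods. On $n+4$ goods, slack $o(\frac1n)$ suffices for exact MMS.

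**A bound for every fixed surplus of goods.** On $n+k$ goods we achieve $\frac56$-MMS with slack $o(\frac1n)$. Hence no larger core of constant size yields an equally robust impossibility below $\frac56$, however many profiles and deviations its proof uses. In particular, such a construction cannot go below the nonstrategic guarantee of $\frac79$ [HZ25].

**The limit of the single-deviation method.** The $\frac9{10}$ proof compares a homogeneous profile with a deviation by one agent. Even under exact TIE and with any number of goods, this method cannot give a bound below $\frac56$. With three agents, or with at most $n+6$ goods, it cannot give a bound below $\frac9{10}$.

We do not determine the optimal factor under exact TIE. For slack $o(\frac1n)$ and $k\ge7$, we leave open where it lies in $[\frac56,\frac9{10}]$.

### 1.2 Proof Approach

The combinatorial part is a removal lemma for a single valuation. If a partition has bundles of low value, then one of them can be given away while the other agents are still served. The constants $1$, $\frac9{10}$, and $\frac56$ all come from this lemma.

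In the mechanism, all but $k$ agents receive one good each, and $k$ agents share the last $2k$ goods. To choose those $k$ agents, we let many candidates pick bundles from menus, group their picks into allocations, and draw one allocation at random. A pick that cannot be grouped is completed by other candidates, whose existence follows from the removal lemma. Each candidate is rarely used in this way, and rarely influences her own menu.

### 1.3 Additional Related Work

**Few goods without incentives.** Hummel [Hum23] and Feige [Fei26] study exact MMS allocations of $n+k$ goods. For any number of goods, the nonstrategic factor tends to one as $n$ grows [FG26].

**Approximate incentives.** Babaioff, Feige, and Manaker Morag [BFM26] guarantee $\Omega(1/\log\log n)$-MMS with slack $n^{-\log n}$. Their slack is smaller than ours and their number of goods is unrestricted, but their factor tends to zero.

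**Credit for ideas.** The single-deviation method is due to Lin, Tao, Wu, and Zhang [LTWZ26] for chores, and was adapted to goods in [BF26]. Our lemma was designed to match the example of [BF26]. The reduction to $k$ agents and $2k$ goods, and the use of many agents with similar preferences on those goods, appear without incentives in [Hum23]. Deleting a bundle and an agent is the standard valid reduction of the MMS literature. Menus that one agent barely affects underlie strategy-proofness in the large [AB19]. Randomizing a threshold to make it stable is the idea behind consensus estimates [GH03].

### 1.4 Organization

Section 2 gives the model and the theorems. Section 3 proves the removal lemma, Section 4 constructs the lottery for $2k$ goods, and Section 5 assembles the mechanism. Section 6 treats the single-deviation method.

## 2 Model and statement of results

There are $n$ risk-neutral agents and a set $G$ of $m$ goods. Valuations and reports are nonnegative and additive. There are no priors and no payments.

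**Maximin shares.** The share of a valuation $v$ is
$$\mu_v=\max_{(P_1,\dots,P_n)}\min_j v(P_j),$$
where the maximum is over partitions of $G$. A maximizer is an *MMS partition*. When there are at least as many goods as bundles, we take its bundles to be nonempty.

**Mechanisms and slack.** A mechanism maps reports to a lottery over tuples $(X_1,\dots,X_n)$ of disjoint bundles. It is *ex-post $\alpha$-MMS* if, at every profile, $v_i(X_i)\ge\alpha\mu_{v_i}$ for all agents in all outcomes. It has *slack* $\delta$ if
$$\mathbb E[v(X_i(v,v_{-i}))]\ \ge\ (1-\delta)\,\mathbb E[v(X_i(u,v_{-i}))]$$
for all agents $i$, valuations $v,u$, and reports $v_{-i}$ of the others. Slack zero is TIE. Constants in asymptotic upper bounds depend only on $k$, and ties are broken by fixed rules.

The impossibility that we match is the following.

**Theorem A** ([BF26, Section 5]). *For $n\ge3$ and $\frac9{10}<\alpha\le1$, every ex-post $\alpha$-MMS mechanism for $n+5$ goods has slack at least $\frac{10\alpha-9}{10\alpha n}$.*

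A mechanism for more goods gives one for fewer goods by treating the extra goods as worthless. So Theorem A also applies to more than $n+5$ goods.

**Theorem 1.** *Fix $k\ge4$. Let $\alpha_4=1$, $\alpha_5=\alpha_6=\frac9{10}$, and $\alpha_k=\frac56$ for $k\ge7$. For all sufficiently large $n$, there is a polynomial-time mechanism for $n$ additive agents and at most $n+k$ goods that is ex-post $\alpha_k$-MMS and has slack $O(n^{-1-1/(k+1)})$.*

| Goods | Factor achieved | Slack | Upper bound for slack $o(\frac1n)$ | Tight? |
|---|---|---|---|---|
| at most $n+4$ | $1$ | $O(n^{-6/5})$ | $1$ | Yes |
| $n+5$ | $9/10$ | $O(n^{-7/6})$ | $9/10$ | Yes |
| $n+6$ | $9/10$ | $O(n^{-8/7})$ | $9/10$ | Yes |
| $n+k$, fixed $k\ge7$ | $5/6$ | $O(n^{-1-1/(k+1)})$ | $9/10$ | Open |

**Corollary 2.** *Fix $k\in\{5,6\}$ and $\alpha\in(0,1]$. As $n\to\infty$, the slack needed for ex-post $\alpha$-MMS on $n+k$ goods is $o(\frac1n)$ if $\alpha\le\frac9{10}$, and $\Theta(\frac1n)$ if $\alpha>\frac9{10}$.*

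**Exact incentives near a homogeneous profile.** For $c$ bundles and $m$ goods, call $\alpha$ *admissible* in each of these cases:

- (a) $\alpha=1$ and $m\le c+4$;
- (b) $\alpha=\frac9{10}$, and $m\le c+6$ or $c\le3$;
- (c) $\alpha=\frac56$.

**Theorem 3.** *Let $v$ be an additive valuation on $m\ge n$ goods, and let $\alpha$ be admissible for $n$ bundles and $m$ goods. On the profiles where at least $n-1$ agents report $v$, there is an ex-post $\alpha$-MMS rule with the following property. An agent whose opponents all report $v$ maximizes her expected value by reporting truthfully, whatever her additive valuation.*

## 3 One valuation: some bundle of low value can be removed

**Lemma 4.** *Let $v$ be an additive valuation on $m$ goods. Suppose the goods are partitioned into $c$ rows, each of value at least $1$, and also into $c$ nonempty columns. Let $\alpha$ be admissible for $c$ and $m$. Suppose that at least one column is marked, and that every marked column has value below $\alpha$.*

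*Then for some marked column $Y$ there are $c-1$ disjoint bundles outside $Y$, each of which is an unmarked column or has value at least $\alpha$.*

We call such a column *removable* and the $c-1$ bundles its *partners*. Nothing is assumed about the values of unmarked columns.

The example of [BF26] shows that $\frac9{10}$ cannot be raised in case (b). Scaled by ten, it has rows $(1,3,6)$, $(1,3,6)$, $(7,3)$ and columns $(1,1,7)$, $(3,3,3)$, $(6,6)$, of which the first two are marked.

**Roadmap.** Fix one of the cases (a)–(c). Take a counterexample with the smallest $c$, and then the smallest $m$. Each case is preserved when $m$ decreases and $c$ decreases by at most one.

| Step | Argument | Conclusion |
|---|---|---|
| 1 | Reduce to smaller instances | Few rows are short |
| 2 | Count the goods in two ways | Case (a) holds, and $c=3$ in case (b) |
| 3 | Repartition two of three columns | Case (b) holds |
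| 4, 5 | Use one or two rows to repair the others | Case (c) holds |

**Step 1: the structure of a minimal counterexample.** Two goods in the same row and column could be merged into one, so a row and a column share at most one good. Lowering values preserves a counterexample, so we assume that every row has value exactly $1$. We establish four facts.

*(F1) At least two columns are marked, and at least one is unmarked.* A sole marked column has the other columns as partners. The columns cannot all be marked, because their total value is $c$. In particular, $c\ge3$.

*(F2) Every marked column $Y$ has at least three goods of value above $1-\alpha$.* Call these goods *large*, and say that their rows are *broken* by $Y$. Every other row keeps value at least $\alpha$ when $Y$ is deleted. If at most two rows are broken, delete $Y$ and merge two rows that include the broken ones. The merged bundle has value above $2-\alpha\ge\alpha$, so $Y$ is removable.

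*(F3) Every column has at least two goods.* A singleton column $\{g\}$ is unmarked by (F2). Delete it, and move the rest of its row into another row. By minimality, the smaller instance has a removable column. Adding $\{g\}$ to its partners contradicts our choice of instance.

*(F4) If a set $A$ of at most two goods from one row has value at least $\alpha$, then $A$ consists of two goods from marked columns.*

Suppose otherwise. A single good of value at least $\alpha$ lies in an unmarked column. So in either case $A\subseteq C\cup C'$ for distinct columns $C,C'$ with $C$ unmarked. Delete $A$, and move the rest of its row into another row. Replace $C$ and $C'$ by $C^*=(C\cup C')\setminus A$, which is nonempty by (F3). Mark $C^*$ exactly when $C'$ was marked and $v(C^*)<\alpha$.

By (F1), some column is still marked. By minimality, some marked column $Y$ has $c-2$ partners in the new instance. There are three cases.

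- If $Y=C^*$, then these partners and $C$ show that $C'$ is removable in the original instance.
- If $C^*$ is a partner and $v(C^*)<\alpha$, then $C^*$ is unmarked, so both $C$ and $C'$ were unmarked. Replace $C^*$ by the two partners $C$ and $C'$.
- Otherwise, add $A$ as a partner.

Each case gives a contradiction.

**Step 2: count the goods.** Let $r$ columns be marked. By (F2) and (F3), $m\ge2c+r$.

By (F4), a row with fewer than three goods consists of two goods from marked columns. The marked columns have total value below $r$, so there are at most $r-1$ such rows. Thus $m\ge3c-r+1$. Adding the two bounds gives
$$2(m-c)\ge3c+1 .$$
Since $c\ge3$, we have $m-c\ge5$, which proves case (a). If $c\ge4$, then $m-c\ge7$. So in case (b) only $c=3$ remains.

**Step 3: three columns and $\alpha=\frac9{10}$.** Multiply all values by ten. There are two marked columns $Y,Y'$, each of value below $9$, and one unmarked column $W$. By (F2), each of $Y,Y'$ has one good in each row, of value above $1$. Let $W_i$ be the part of $W$ in row $i$.

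We have $v(W\cup Y)>21$. If a subset of $W\cup Y$ had value in $[9,12]$, then it and its complement in $W\cup Y$ would be partners of $Y'$. Therefore

$$X\subseteq W\cup Y\ \text{ and }\ v(X)\le12\quad\Longrightarrow\quad v(X)<9. \tag{1}$$

Let $a,b$ be the two least valuable goods of $Y$, with $v(a)\le v(b)$. Then $1<v(a)<3$ and $v(b)<4$. Take $X\subseteq(W\cup Y)\setminus\{a,b\}$ with $v(X)\le10$. Along the sequence
$$X,\qquad X\cup\{a\},\qquad X\cup\{b\},\qquad X\cup\{a,b\},$$
each step adds less than $3$. Applying (1) to each set in turn gives

$$v(X\cup\{a,b\})<9. \tag{2}$$

The same holds for $Y'$ and its two least valuable goods $a',b'$. Let the third good $e$ of $Y$ lie in row $i$, and the third good of $Y'$ in row $j$.

- Suppose $i\ne j$. Applying (2) to $X=W_i\cup\{e\}$ gives $v(W_i\cup Y)<9$. Likewise $v(W_j\cup Y')<9$. The goods outside these two sets have value above $12$. But they all lie in the third row, which has value $10$.
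- Suppose $i=j$, say $i=j=1$. By (2), both $W_2\cup\{a,b\}$ and $W_3\cup\{a',b'\}$ have value below $9$. But their union is rows $2$ and $3$, which have value $20$.

This proves case (b).

**Step 4: for $\alpha=\frac56$, every marked column has four large goods.** Multiply all values by six. Rows now have value $6$, marked columns have value below $5$, and a good of a marked column is large if its value exceeds $1$. By (F2), a marked column has three or four large goods, and all its goods have value below $3$.

Suppose that a marked column $Y$ has exactly three large goods, with values $y_1\le y_2\le y_3$ in rows $P_1,P_2,P_3$. After deleting $Y$, rows $P_1$ and $P_2$ fall short of $5$ by $y_1-1$ and $y_2-1$. Both deficits are below $1$. We split $P_3\setminus Y$, which has value $6-y_3>3$, into two parts that cover them.

- If no good of $P_3\setminus Y$ has value above $1$, collect goods until their value first reaches $1$. Their value is below $2$, so the rest have value above $1$.
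- Otherwise, use a good of value $z>1$ for $P_2$ and the rest for $P_1$. If $y_3+z<5$, the rest has value above $1$. If $y_3+z\ge5$, then (F4) gives $z<3$, so the rest has value above $3-y_3>y_1+y_2-2>y_1-1$.

Thus $Y$ would be removable. So every marked column has four large goods, and all its goods have value below $2$. By (F4),

$$\text{any set of at most two goods from one row has value below }5. \tag{3}$$

**Step 5: a marked column with four large goods is removable.** Fix a marked column $Y$. Let its large goods have values $1+d_1\le\dots\le1+d_4$, and let its other goods have total value $\sigma$. The broken rows have deficits $d_1,\dots,d_4>0$. With $\Delta=d_1+\dots+d_4$, we have $\Delta+\sigma<1$.

*(i) The shape of a row.* Fix a row $P$. Let $z_1\ge z_2\ge\cdots$ be the values of the goods in $P\setminus Y$, padded with zeros. Let $f_1\ge\dots\ge f_p$ be the deficits of the broken rows other than $P$. So $p=3$ if $P$ is broken, and $p=4$ otherwise.

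Apply (3) to $z_1$ and the good of $Y$ if $P$ is broken, and to $z_1$ and $z_2$ if it is not. In both cases,

$$\sum_{i\ge p-1}z_i>1-\sigma>\Delta. \tag{4}$$

Since $Y$ is not removable, $P\setminus Y$ cannot be split to cover $f_1,\dots,f_p$. So there is a least $h\le p$ with $z_h<f_h$. Cover $f_1,\dots,f_{h-1}$ with the single goods $z_1,\dots,z_{h-1}$. Then cover the remaining deficits greedily, overshooting each by at most $z_h$. This attempt fails, so

$$\sum_{i\ge h}z_i<\sum_{i=h}^pf_i+(p-h)z_h. \tag{5}$$

We rule out every $h<p$.

- If $h=1$, the left side of (5) exceeds $4$ and the right side is below $4$.
- If $h=p-1$, the right side is less than $f_{p-1}+f_p+f_1\le\Delta$, contrary to (4).
- If $p=4$ and $h=2$, subtracting $z_2$ gives $\sum_{i\ge3}z_i<f_2+f_3+f_4+z_2<\Delta$, contrary to (4).

Hence $h=p$, and $\sum_{i\ge p}z_i<f_p\le d_2$. Call the $p-1$ most valuable goods of $P\setminus Y$ *main* goods. The other goods of $P\setminus Y$ have total value below $d_2$. By (4), each main good has value above $\Delta-d_2\ge d_2+d_4$.

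*(ii) A column with few main goods.* There are $3(c-4)+2\cdot4=3c-4$ main goods, and they lie in the $c-1$ columns other than $Y$. One of these columns, say $C$, has at most two. It is unmarked, since the four large goods of any other marked column are all main.

*(iii) The partners.* Choose two rows that together contain all main goods of $C$, and suppose $q$ of the two are broken. These rows have $6-q$ main goods, at least $4-q$ of them outside $C$.

Delete $Y$ and $C$ from the other $c-2$ rows. Each loses less than $d_2$ to $C$. The unbroken ones keep value above $6-\sigma-d_2>5$. The $4-q$ broken ones fall short of $5$ by less than $d_4+d_2$, so one main good repairs each. These $c-2$ bundles and $C$ are partners of $Y$. This proves case (c). ∎

## 4 A constant number of goods: an almost truthful lottery

Fix $k\ge4$ and write $\alpha=\alpha_k$. This value is admissible for $k$ bundles and $2k$ goods. Let $K$ be a set of $2k$ goods, and let $N$ agents, the *candidates*, report valuations on $K$.

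In this section, bundles are nonempty subsets of $K$, so there are fewer than $4^k$ of them. A *partition* divides $K$ into $k$ bundles. For a report $u$, let $\nu_u$ be its maximin share of $K$ with $k$ bundles. A candidate who reports $u$ *accepts* $Y$ if $u(Y)\ge\alpha\nu_u$.

**Lemma 5.** *For sufficiently large $N$, there is a lottery that always selects $k$ distinct candidates, gives them disjoint bundles that they accept, and has the following property.*

*Fix a candidate with true valuation $v$, a bound $M\ge\max_{g\in K}v(g)$, and the other reports. When she reports $u$, let $p(u)$ be her probability of selection, and let $x(u)$ be her expected true value from $K$, counting zero when she is not selected. Then, for every $u$,*
$$p(u)=\frac kN+O(N^{-1-1/k}),\qquad x(u)\le x(v)+O(MN^{-1-1/k}).$$

**Levels.** Put $T=\lfloor N^{1/k}/8\rfloor$, and assume $T\ge2k$. Draw $t$ uniformly from $\{T+1,\dots,2T\}$, so that $t^k\le N/4^k$.

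Let $s(Y)$ be the number of candidates who accept $Y$. The *level* $\ell(Y)$ is the largest $j\in\{1,\dots,k\}$ with $s(Y)\ge t^j$, or $0$ if there is none.

A *completion* of $Y$ consists of $k-1$ disjoint bundles outside $Y$. We distinguish two kinds of bundles.

- $Y$ is *safe* if it has a completion whose bundles all have level at least $1$.
- $Y$ is *free* if it has a completion whose bundles all have level at least $\ell(Y)+2$.

Both notions depend on the reports only through the levels.

**Step 1: every partition contains a free bundle or consists of safe bundles.** Each bundle of level below $k$ is accepted by fewer than $N/4^k$ candidates. So some candidate accepts only bundles of level $k$. Let $w$ be her report.

Consider a partition. If none of its bundles has level $0$, then each is safe, with the others as its completion.

Otherwise one bundle has level $0$. It is not accepted under $w$, so $\nu_w>0$. The bundle of highest $w$-value is accepted under $w$, so it has level $k$. The other $k-2$ bundles miss some level $j\in\{1,\dots,k-1\}$.

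Apply Lemma 4 to $w/\nu_w$. The rows are an MMS partition of $K$ for $w$, the columns are the given partition, and the columns of level below $j$ are marked. The marked columns are not accepted under $w$, as the lemma requires.

We obtain a column $Y$ with $\ell(Y)\le j-1$, each of whose partners is an unmarked column or is accepted under $w$. All partners therefore have level at least $j+1$, and $Y$ is free.

**Step 2: form teams and select one.** The candidates take turns in a fixed order. Initially no bundle is held. A candidate's *menu* consists of all free bundles and all safe bundles that are not currently held. She picks a bundle of highest reported value from it.

- If the bundle is free, she starts a *short team* with it.
- Otherwise she holds it. If the held bundles now include a partition, choose one such partition. Its $k$ holders form a *full team* with their bundles, and these bundles cease to be held.

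After the last turn, each remaining holder starts a short team with her bundle.

We then fill each short team. If its bundle is $Y$, take a completion showing that $Y$ is free or, if $Y$ is not free, that it is safe. For each bundle $Z$ of the completion in turn, add a *helper* with bundle $Z$. The helper is uniformly random among the candidates who accept $Z$ and are not yet on this team. This is possible because $s(Z)\ge t\ge2k$. A candidate may help several teams.

Finally, select one team uniformly at random and give its members their bundles.

At the start of a turn, the held bundles include no partition. Indeed, any partition created during a turn contains the new bundle, and that bundle is then released. By Step 1, every menu therefore contains a bundle from every partition, including the candidate's own MMS partition of $K$. So every candidate accepts her pick. Every team thus consists of $k$ distinct candidates with disjoint bundles that they accept.

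**Step 3: short teams and helpers are rare.** A free bundle $Y$ has $\ell(Y)\le k-2$. It starts at most $s(Y)<t^{\ell(Y)+1}\le t^{k-1}$ short teams. Any other bundle starts at most one. The number of short teams is therefore $D\le4^kt^{k-1}\le N/t$. The total number of teams is $L=D+(N-D)/k$, so in every outcome

$$\frac1L=\frac kN\bigl(1+O(1/T)\bigr). \tag{6}$$

A given candidate fills a given position with bundle $Z$ with probability at most $1/(s(Z)-k)\le2/s(Z)$. Over all short teams started by a free bundle $Y$, her expected number of positions as a helper is at most
$$t^{\ell(Y)+1}\cdot\frac{2k}{t^{\ell(Y)+2}}=\frac{2k}t .$$
The same bound holds for a bundle that is not free. In total she helps $O(1/T)$ teams in expectation, whatever she reports.

She also belongs to exactly one team through her own pick, which we denote by $Y^u$ when she reports $u$. Every bundle has true value at most $2kM$. With (6), this gives

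$$p(u)=\frac kN+O\Bigl(\frac1{NT}\Bigr),\qquad x(u)=\frac kN\,\mathbb E[v(Y^u)]+O\Bigl(\frac M{NT}\Bigr). \tag{7}$$

**Step 4: a candidate rarely changes her own menu.** Compare the reports $v$ and $u$ using the same $t$. Each count $s(Y)$ changes by at most one. The level of $Y$ can change only if $t^j$ equals the larger of the two counts for some $j\in\{1,\dots,k\}$. This excludes at most $k$ values of $t$ per bundle. So all levels agree with probability at least $1-k4^k/T$.

When the levels agree, the earlier candidates make the same picks in both runs. Her menu is then the same, and $v(Y^u)\le v(Y^v)$. Hence
$$\mathbb E[v(Y^u)]\le\mathbb E[v(Y^v)]+O(M/T).$$
Together with (7) and $T=\Theta(N^{1/k})$, this proves the lemma. ∎

## 5 $n+k$ goods: $\alpha_k$-MMS with slack $o(1/n)$

We now prove Theorem 1. By adding worthless goods, assume $m=n+k$. Let $N=\lfloor n^{k/(k+1)}\rfloor$.

**The mechanism.** Order the agents uniformly at random.

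1. The first $\lceil n/2\rceil$ agents, in turn, each take a remaining good of highest reported value. Let $S$ be the set of goods left.
2. The next $N$ agents are the candidates. Each *vetoes* the $2k$ goods of $S$ with the lowest values in her report. Order $S$ uniformly at random, and reserve the set $R$ of the first $N-k$ goods that nobody vetoes.
3. The remaining agents, in turn, each take a remaining good of $S\setminus R$ of highest reported value. This leaves a set $K$ of exactly $2k$ unreserved goods.
4. Run the lottery of Lemma 5 on $K$ and the candidates. Match the $N-k$ unselected candidates to the goods of $R$ uniformly at random.

Since $N=o(n)$, for large $n$ at least $n/3\ge N$ goods of $S$ are not vetoed, so the mechanism is well defined. It computes maximin shares only on $K$, so it runs in polynomial time for fixed $k$.

**Step 1: every outcome is $\alpha_k$-MMS.** Fix a report $u$. An MMS partition of $n+k$ goods has at least $n-k$ singletons. So at most $2k$ goods have value below $\mu_u$.

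An agent in stage 1 or 3 chooses among at least $2k+1$ goods, and so obtains her full share. An unselected candidate receives a good that she values at least as much as $2k$ others, and so also obtains her full share.

The $n-k$ goods outside $K$ meet at most $n-k$ bundles of an MMS partition. At least $k$ bundles therefore lie inside $K$, and $\nu_u\ge\mu_u$. A selected candidate thus receives at least $\alpha_k\mu_u$.

**Step 2: bound the gain from a misreport.** Fix an agent with true valuation $v$, a misreport $u$, and the other reports. Condition on the order of the agents. If she acts in stage 1 or 3, the goods available to her do not depend on her report, and she cannot gain.

Suppose she is a candidate. Then $S$ does not depend on her report. Put $M=\max_{g\in S}v(g)$. Use the same random order of $S$ under both reports, and let $R$ and $R'$ be the reserves under $v$ and $u$. Write $\bar v(R)$ for her average value of a good in $R$. Given the reserve $R$, her expected value has the form $(1-p)\bar v(R)+x$, with $p$ and $x$ as in Lemma 5.

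*Case $R=R'$.* The set $K$ is then the same under both reports. By Lemma 5, her gain is
$$(p(v)-p(u))\,\bar v(R)+x(u)-x(v)\le O(MN^{-1-1/k})=O(M/n).$$

*Case $R\ne R'$.* Adding or withdrawing one veto replaces at most one reserved good. Hence $|R'\setminus R|\le4k$, and $\bar v(R')-\bar v(R)\le O(M/N)$. Under either report, $p=O(1/N)$ and $x\le2kMp$. So her gain is at most $O(M/N)$.

In the second case, one of the at most $4k$ goods that she vetoes under $v$ or $u$ must be among the first $N-k$ goods not vetoed by the other candidates. This has probability at most $4kN/(n/3)=O(N/n)$.

Her expected gain as a candidate is therefore at most $O(M/n)$. Let $\overline M$ be the expectation of $M$ given that she is a candidate, an event of probability $N/n$. Write $U(u)$ for her overall expected true value when she reports $u$. We have shown that

$$U(u)-U(v)\le O(N/n^2)\cdot\overline M. \tag{8}$$

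**Step 3: compare the gain with the truthful value.** Suppose she has position $j\le\lceil n/2\rceil$. Her predecessors form a uniformly random sequence of $j-1$ other agents. The first $j-1$ agents have the same distribution when she is a candidate.

Couple the two situations so that these agents coincide. The goods available at her turn in the first situation then include the set $S$ of the second. So her expected truthful value in position $j$ is at least $\overline M$. She acts in stage 1 with probability at least $\frac12$, which gives $U(v)\ge\overline M/2$.

By (8), $U(u)\le(1+O(N/n^2))\,U(v)$. The slack is thus $O(N/n^2)=O(n^{-1-1/(k+1)})$, proving Theorem 1. ∎

**Factors above $\frac9{10}$: proof of Corollary 2.** Given Theorems A and 1, it remains to achieve exact MMS with slack $O(\frac1n)$. By [Hum23, Theorem 1], for each $k$ there is a constant $n_k$ such that every additive instance with $n'\ge n_k$ agents and $n'+k$ goods has an exact MMS allocation. We may take $n_k\ge k$.

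Order the agents at random, and let the first $n-n_k$ each take one good in turn. Give the last $n_k$ agents an exact MMS allocation of the remaining goods. As in Step 1, everyone receives her original share.

Only the last $n_k$ agents can gain. Let $\overline M$ be an agent's expected highest value for a remaining good, given that she is one of them. Her gain is at most $\frac{n_k}n(n_k+k)\overline M$. The coupling of Step 3 shows that her truthful value is at least $(1-\frac{n_k}n)\overline M$. The slack is therefore $O(\frac1n)$. ∎

## 6 Any number of goods: the limit of the single-deviation method

We prove Theorem 3. Let $\mathcal Y$ be the family of bundles $Y$ such that $v(Y)\le\mu_v$ and $G\setminus Y$ contains $n-1$ disjoint bundles of $v$-value at least $\alpha\mu_v$.

**Step 1: every partition into $n$ nonempty bundles meets $\mathcal Y$.** If all its bundles have $v$-value at least $\alpha\mu_v$, take one of least value. Its value is at most $\mu_v$ by the definition of the share.

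Otherwise, mark all bundles of value below $\alpha\mu_v$. Apply Lemma 4 to $v/\mu_v$, with an MMS partition of $v$ as the rows. The removable column belongs to $\mathcal Y$.

**Step 2: the rule.** Fix an MMS partition $(P_1,\dots,P_n)$ of $v$. If everyone reports $v$, assign its bundles by a uniformly random permutation.

If exactly one agent reports $u\ne v$, draw $j$ uniformly and give her a bundle of highest $u$-value in $\{P_j\}\cup\mathcal Y$. If this bundle is $P_j$, the other agents receive the rest of the partition. Otherwise they receive the $n-1$ bundles from the definition of $\mathcal Y$.

**Step 3: fairness and incentives.** The agents who report $v$ receive at least $\alpha\mu_v$. By Step 1, $\mathcal Y$ contains a bundle from an MMS partition of $u$, so the agent who reports $u$ receives at least $\mu_u$.

We also have $v(P_j)\ge\mu_v\ge v(Y)$ for all $Y\in\mathcal Y$. So against opponents who report $v$, every report, including $v$ itself, receives a best bundle from the random menu $\{P_j\}\cup\mathcal Y$. The distribution of this menu does not depend on the report. Truthful reporting is therefore optimal. ∎

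## AI disclosure

An AI system obtained these results and wrote this paper. The proofs have not been refereed or formally verified.

## References

- [AB19] E. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.
- [ABM16] G. Amanatidis, G. Birmpas, and E. Markakis. On truthful mechanisms for maximin share allocations. *IJCAI*, 2016.
- [BF26] M. Babaioff and G. Frosh. On the limitations of truthful maximin share approximation. arXiv:2611.41740, 2026.
- [BFM26] M. Babaioff, U. Feige, and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.
- [Bud11] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
- [Fei26] U. Feige. On MMS allocations with few items. arXiv:2610.06125, 2026.
- [FG26] U. Feige and V. Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026.
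- [FST21] U. Feige, A. Sapir, and L. Tauber. A tight negative example for MMS fair allocations. *WINE*, 2021.
- [GH03] A. Goldberg and J. Hartline. Competitiveness via consensus. *SODA*, 2003.
- [Hum23] H. Hummel. On lower bounds for maximin share guarantees. arXiv:2302.00264, 2023.
- [HZ25] X. Huang and S. Zhou. An FPTAS for 7/9-approximation to maximin share allocations. Preprint, 2025.
- [LTWZ26] Z. Lin, B. Tao, X. Wu, and Y. Zhang. Truthful-in-expectation MMS allocations for chores. arXiv:2609.35280, 2026.
- [MTW26] M. Ma, B. Tao, and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
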